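\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,algorithm,algorithmic,times,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bt}{{\boldsymbol{\theta}}}
\newcommand{\bl}{{\boldsymbol{\lambda}}}
\newcommand{\bth}{{\widehat{\boldsymbol{\theta}}}}
\newcommand{\Alt}{\textup{\textsc{Alt}}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Vy}{V_{\mathrm{yes}}}
\newcommand{\Vn}{V_{\mathrm{no}}}
\newcommand{\Tf}{T_{\mathrm{full}}}
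\newcommand{\Tl}{T_{\mathrm{LP}}}

\title{The Price of Polynomial Time for Best Arm Identification\\ in Restless Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many extra samples a learner needs, when it must run in polynomial time, to identify the best of $K$ {\em restless} Markov arms with fixed confidence. The arms are independent, and their transition probability matrices (TPMs) belong to a single-parameter exponential family. Karthik, Tan, Mukherjee, and Tajer described the optimal stopping time in this model through a Markov decision process of size exponential in $K$, and suggested that optimality and computational feasibility are in conflict. We prove that they are, and we measure the conflict. When a pull reveals the state of the arm, the price is a universal constant greater than one. A policy running in time polynomial in both the number of arms and the number of states comes within a factor $4+\eps$ of the optimal expected stopping time, and no such policy comes arbitrarily close to the optimum unless 3SAT has subexponential randomized algorithms. When a pull reveals only a function of the state that includes the reward, the price is exactly $K$. Pulling the arms in turn, in long blocks, loses a factor $K+\eps$, and for every $K\geq2$ no polynomial-time policy guarantees a factor below $K$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$. The upper bounds hold for every finite parameter space. The lower bounds hold with three parameter values, strictly positive TPMs, and polynomial mixing times.
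\end{abstract}

\section{\sc Introduction}

In best arm identification (BAI) with fixed confidence, a learner samples the arms of a bandit until it can name the arm of largest mean with error probability at most $\delta$. For independent observations, the smallest expected stopping time is asymptotic to $\log(1/\delta)$ divided by the value of a max--min problem. This problem is easy to solve, and tracking its solution is optimal \cite{GK}. Statistical optimality therefore costs little computation.

The situation is less clear for restless arms, which evolve whether or not they are observed. Karthik, Tan, Mukherjee, and Tajer \cite{KTMT} obtained the corresponding max--min value $T_R^\star(\bt)$ for policies that leave no arm unobserved for more than $R$ steps. The maximum runs over the occupation measures of a Markov decision process (MDP) whose size is exponential in the number of arms. They proposed one policy aimed at this value and a cheaper one with a weaker guarantee, and interpreted the difference as a basic trade-off between computation and optimality. They also asked what happens when the states of the arms are hidden. A comparison of two policies leaves open whether a third could be both fast and optimal. This paper shows that the trade-off is a property of the problem, and quantifies it for observed and for hidden states.

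\subsection{\sc Problem Description}

There are $K$ independent stationary Markov chains. Their TPMs are exponential tilts of a known generator, and the tilt parameters are unknown. At each step the learner pulls one arm and sees either its state (the {\em observed} model) or a known function of its state that determines the reward (the {\em hidden} model). The benchmark is the smallest expected stopping time of any policy with error probability at most $\delta$. The {\em price of polynomial time} is the smallest factor by which a polynomial-time policy must exceed this benchmark, in the worst case, once $\log(1/\delta)$ is polynomially large.

\subsection{\sc Key Analytical Challenges}

\textbf{The arms share no clock.\ } The classical hardness proof for restless bandits \cite{PT} uses arms whose motion depends on the actions and which run in step with one another. Our arms ignore the learner, have one common generator, and have independent uniform phases. A scheduling instance written into the arms is thus presented with all its parts shifted at random, and the random shifts tend to destroy its structure.

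\textbf{Information cannot be assigned freely.\ } The learner collects Kullback--Leibler (KL) divergence, which obeys the chain rule and the data-processing inequality. In the observed model it is a sum over consecutive pairs of pulls of an arm, so a partly completed observation pattern always has some value. In addition, a reduction has to survive the tilting, which in general changes every transition probability.

\textbf{A missed pull affects later pulls.\ } A good schedule for a single arm uses each observed state to choose the time of the next pull. When two arms ask for the same step, one of them loses the state on which the rest of its schedule depends.

\subsection{\sc Our Contributions}

\begin{enumerate}[leftmargin=*]
\item {\bf The exact price for hidden arms.} For every $K\geq2$ the price is $K$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$ (Theorems~\ref{thm:hid} and~\ref{thm:upper}). The proof shows that it is NP-hard to distinguish arms that give essentially no more information than rested arms from arms in which one pull per step is essentially as informative as watching all $K$ arms all the time.

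\item {\bf A constant gap for observed arms.} In the model of \cite{KTMT}, with or without the delay constraint, the price is at least $1+c$ for a constant $c>0$, unless 3SAT has subexponential randomized algorithms (Theorem~\ref{thm:obs}). Under the same assumption, $T_R^\star(\bt)$ has no polynomial-time approximation scheme (Corollary~\ref{cor:TR}). The missing clock is supplied by a rare mode of the arms, into which the observation patterns fit only when they are correctly aligned.

\item {\bf A factor of four for observed arms.} The price in the observed model is at most $4$, for any number of arms and states (Theorem~\ref{thm:upper}). The policy rounds a linear program. When a pull is delayed, it draws the missed state from its conditional law and continues the schedule from there.
\end{enumerate}

In all our instances, likelihoods and the minimization over alternatives are computable in polynomial time. The gaps come only from deciding which arm to pull.

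\subsection{\sc Overview of Prior Studies}

\textbf{Prior works on BAI with Markov arms.\ } Moulos \cite{Mou} treats rested arms in the exponential family used here. Restless arms are studied in \cite{KS} for odd arm identification, in \cite{KRT} with TPMs known up to a permutation, and in \cite{KTMT} with unknown parameters. Zhou, Tan, and Zhang \cite{ZTZ} recently analyzed a confidence-bound policy for an age-of-information objective, with a bound in terms of spectral gaps. We know of no earlier computational lower bound for these problems, and of no published polynomial-time policy within a universal constant of the instance-wise optimum.

\textbf{Prior works on hardness.\ } Optimal control of restless bandits with action-dependent transitions is PSPACE-hard \cite{PT}. Hardness is also known for selecting observations in graphical models \cite{KG}, for the best ordering of actions in certain multi-stage sequential tests \cite{VCG}, and for evaluating the regret lower bound of a communicating MDP \cite{BM}. These results do not cover the leading constant of BAI with autonomous independent arms. That limits on computation can raise sample complexity goes back at least to \cite{DGR}.

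\textbf{Related techniques.\ } Our converse is the change of measure of \cite{KCG,GK}, and our estimate-then-verify policy follows \cite{Che,KiS}. The hidden construction combines label cover with partition systems, as in Feige's work on set cover \cite{Fei}, and uses the secret sharing scheme of \cite{ISN}. The alignment test in the observed construction is modeled on the Boolean address function. Our linear program is a form of Whittle's relaxation \cite{Whi}. For reward maximization, Guha, Munagala, and Shi \cite{GMS} round this relaxation within a factor $2+\eps$ for two-state and monotone arms. Thinning followed by a priority order is a standard contention resolution scheme \cite{CVZ}, and simulated single-arm policies guide real arms in \cite{HXCW}.

\subsection{\sc Paper Organisation}

Section~\ref{sec:prelim} defines the model and the price. Section~\ref{sec:rates} relates stopping times to information rates. Section~\ref{sec:lower} presents the lower bounds, Section~\ref{sec:ach} the policies, and Section~\ref{sec:guar} their guarantees. Section~\ref{sec:concl} concludes. The proofs are in the appendices.

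\section{\sc Preliminaries}\label{sec:prelim}

\subsection{\sc Restless Bandit Model}

Fix a finite set $\Theta\subset\mathbb R$ of at least two polynomial-time computable numbers. An {\em environment} consists of a number of arms $K\geq2$, a finite state space $\mathcal S$, a TPM $P$ on $\mathcal S$ with strictly positive rational entries, a non-constant reward $f:\mathcal S\to\Z$, and an observation map $u$ on $\mathcal S$ such that $f$ is a function of $u$. The environment is {\em observed} if $u$ is the identity. Positivity of $P$ implies Assumptions A$_1$--A$_4$ of \cite{KTMT}.

Let $e^{A(\theta)}$ and $v_\theta$ be the Perron--Frobenius eigenvalue and right eigenvector of the matrix $P(j|i)e^{\theta f(j)}$, and set
\begin{equation}\label{eq:family}
P_\theta(j|i)=P(j|i)\,e^{\theta f(j)-A(\theta)}\,v_\theta(j)/v_\theta(i).
\end{equation}
Write $\mu_\theta$ for the stationary law of $P_\theta$. The mean $\eta_\theta=\sum_i\mu_\theta(i)f(i)$ is strictly increasing in $\theta$ \cite[Lemma 2]{Mou}. By \eqref{eq:family}, the KL divergence rate between two members of the family is
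\[
D(\theta,\lambda)=A(\lambda)-A(\theta)-(\lambda-\theta)\eta_\theta .
\]

An {\em instance} is a vector $\bt\in\Theta^K$ with a unique largest coordinate, whose index is $a^\star(\bt)$. The set of instances with a different best arm is $\Alt(\bt)$. The state vector $\mathbf X_t=(X_t^a)_{a\in[K]}$ starts from $\mu_\bt=\bigotimes_a\mu_{\theta_a}$, and its coordinates evolve independently with TPMs $P_{\theta_a}$. At each time $t\geq1$ the learner selects an arm $A_t$ and sees $u(X_t^{A_t})$. Let $\Pi(\delta)$ be the set of policies that, under every instance, stop almost surely and name a wrong arm with probability at most $\delta$. With $\tau$ denoting the stopping time, put
\[
L=\log(1/\delta),\qquad \OPT_\delta(\bt)=\inf_{\Pi(\delta)}\E_\bt[\tau].
\]

\subsection{\sc Efficient Policies and the Price of Polynomial Time}

An environment comes with a {\em size} $s$. This is an integer that bounds $K$, the length of the description, $\max|f|$, the numbers $1/D(\theta,\lambda)$ for $\theta\neq\lambda$ in $\Theta$, and the total variation mixing times of the $P_\theta$, $\theta\in\Theta$.

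\begin{definition}
An {\em efficient policy} is a randomized algorithm that takes an environment, its size $s$, and $\delta$, implements a member of $\Pi(\delta)$, and performs its first $t$ steps in time $\poly(s,L,t)$. It has {\em ratio} $\alpha$ on a class of environments if there is a polynomial $p$ such that
\[
\E_\bt[\tau]\leq\alpha\,\OPT_\delta(\bt)
\]
for every environment in the class, every instance $\bt$, and every $L\geq p(s)$. We write $\alpha_{\rm obs}$ for the infimum of the achievable ratios on observed environments, and $\alpha_{\rm hid}(K)$ for the infimum on all environments with $K$ arms.
\end{definition}

\begin{remark}
The polynomial $p$ is arbitrary, so lower-order terms polynomial in $s$ are allowed. Some condition of this kind is needed. In the pure limit $\delta\downarrow0$, a policy could spread an exponentially long computation over an initial phase whose length does not depend on $\delta$.
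\end{remark}

Let $p_*$ be the smallest entry of the matrices $P_\theta$. Since $v_\theta(j)/v_\theta(i)\geq\min P$ and $|A(\theta)|\leq|\theta|\max|f|$, we have
\[
\kappa\coloneqq K\log(1/p_*)\leq\poly(s).
\]
Given any past, each possible value of the next observation, or of the current state vector, has probability at least $e^{-\kappa}$. Revealing either one therefore adds at most $\kappa$ to a KL divergence. We also note that
\begin{equation}\label{eq:sep}
\min_{\bl\in\Alt(\bt)}\sum_aG_a(\lambda_a)=\min_{b\neq a^\star(\bt),\ x\in\Theta}\Big[G_b(x)+\sum_{a\neq b}\ \min_{x'\in\Theta,\,x'<x}G_a(x')\Big]
\end{equation}
for any functions $G_a$, so such minima are easy to compute. Throughout, algorithms compute real numbers with exponentially small error and round test statistics downward. These errors are absorbed in the slack $\eps$.

\section{\sc Sampling Rules and Information Rates}\label{sec:rates}

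An {\em $n$-step rule} $\sigma$ is a randomized adaptive procedure that makes $n$ pulls. Its transcript consists of its random choices and its observations, and has law $\P^\sigma_\bt$. An {\em informed} rule is in addition told $\mathbf X_0=\mathbf x$, and its transcript has law $\P^\sigma_{\bt,\mathbf x}$. The information rates of the two kinds of rule are
\[
I(\sigma;\bt,\bl)=\frac1n\KL(\P_\bt^\sigma\|\P_\bl^\sigma),\qquad
I^\circ(\sigma;\bt,\bl)=\frac1n\sum_{\mathbf x}\mu_\bt(\mathbf x)\,\KL(\P_{\bt,\mathbf x}^\sigma\|\P_{\bl,\mathbf x}^\sigma).
\]
Let $\overline T_n(\bt)=\sup_\sigma\min_{\bl\in\Alt(\bt)}I^\circ(\sigma;\bt,\bl)$, the supremum being over informed $n$-step rules. The following converse applies to truncated policies as well, which the reductions will need.

\begin{lemma}\label{lem:converse}
Let $\eps\in(0,1)$, $T\geq\overline T_n(\bt)$, and $n\geq\poly(s,1/\eps,1/T)$. Consider any way of selecting arms, a stopping time $\tau$, and an event $E$ determined by time $\tau$, with $\P_\bl(E)\leq\delta$ for all $\bl\in\Alt(\bt)$. Then
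\[
\P_\bt(E)\,L\leq(1+\eps)\,T\,(\E_\bt[\tau]+n)+(n+2)\kappa+1 .
\]
In particular, $\OPT_\delta(\bt)\geq(1-2\eps)L/T$ whenever $L\geq\poly(s,n,T)$.
\end{lemma}

\section{\sc Lower Bounds}\label{sec:lower}

A {\em coin} of an arm with parameter $\theta$ shows heads with probability $e^\theta/(1+e^\theta)$. Let $A_0(\theta)=\log((1+e^\theta)/2)$, and let $d(\theta,\lambda)$ be the KL divergence between two coins. Put $d_0=d(1,-1)=d(-1,1)$, and let $\theta_+\in(1,2)$ solve $d(-1,\theta_+)=2d_0$, so that $\theta_+\approx1.86$. Our parameter space and hard instance are
\[
\Theta_0=\{-1,1,\theta_+\},\qquad \bt^\circ=(1,-1,\dots,-1).
\]

\subsection{\sc Coin Chains}

We build arms in which tilting changes the bias of some coins and nothing else.

\begin{definition}\label{def:coin}
A {\em coin chain} with parameters $(H,H_0,\bar c)$ is a finite Markov chain, with a reward and an observation map, that depends on $\theta\in[-1,2]$ only through independent coins and has the following form.
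\begin{itemize}[leftmargin=*]
\item It alternates between idle steps and epochs of $H$ steps. An epoch is followed by an idle step. An idle step is followed by a fresh, independent epoch with probability $1/H_0$, and otherwise by another idle step.
\item An idle step tosses $\bar c$ coins, and displays and pays the number of heads.
\item An epoch tosses $\bar cH$ coins, at times that do not depend on the outcomes of any coins. Its total reward equals its number of heads.
\item The state determines $h$, the reward paid minus the heads tossed so far in the epoch, and $\chi$, the coins tossed minus $\bar c$ times the steps taken so far in the epoch. Both are $0$ in idle states.
\end{itemize}
\end{definition}

Only reachable states are kept. We consider $K$ arms that follow the same coin chain, and let $Z$ bound $K$, $H$, $H_0$, $\max|f|$, and the length of the description. The quantities $\bar c\geq1$ and $H/H_0$ will be bounded by constants, and $o(1)$ refers to $Z\to\infty$. Two properties describe how many coins a learner can read per step.
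\begin{itemize}[leftmargin=*]
\item The arms are {\em $V$-limited} if, for every $n\geq\poly(Z)$, every $\bt$, and every informed $n$-step rule $\sigma$, there are $w_a\geq0$ with $\sum_aw_a\leq V$ such that $I^\circ(\sigma;\bt,\bl)\leq\sum_aw_a\,d(\theta_a,\lambda_a)$ for all $\bl$.
\item The arms {\em deliver} $(V_1,\dots,V_K)$ if some $B$-step rule, $B\leq\poly(Z)$, outputs integers $0\leq S_a\leq m_a\leq\poly(Z)$ with the following properties from every initial state vector. The law of $(m_a)_a$ does not depend on the parameters, and $\E[m_a]\geq V_aB$. Given $(m_a)_a$, the $S_a$ are independent, and $S_a$ is distributed as the number of heads in $m_a$ coins of arm $a$.
\end{itemize}

The TPM of a coin chain has zero entries. The next lemma removes them.

\begin{lemma}\label{lem:positive}
From a coin chain one can compute, in time $\poly(Z)$, an environment of size $\poly(Z)$ with the same states, reward, and observation map, such that the following hold for all $\bt,\bl\in[-1,2]^K$.
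\begin{enumerate}[label=(\roman*)]
\item If the coin chain arms are $V$-limited, the defining inequality holds in the environment up to an additive $2^{-Z}$, for $\poly(Z)\leq n\leq2^Z$.
\item If they deliver $(V_a)_a$, then any number of repetitions of the delivering rule forms a rule $\sigma$ that satisfies $I(\sigma;\bt,\bl)\geq\sum_aV_a\,d(\theta_a,\lambda_a)-2^{-Z}$ in the environment.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:reduction}
Let $0<\Vn<\Vy$ be constants. Suppose that 3CNF formulas can be mapped in time $\poly(Z)$ to coin chain arms that deliver $(\Vy/K,\dots,\Vy/K)$ if the formula is satisfiable and are $\Vn$-limited otherwise. If, for $\Theta=\Theta_0$, an efficient policy has ratio $\alpha<\Vy/\Vn$ on the resulting environments, then satisfiability can be decided with bounded error in randomized time $\poly(Z)$.
\end{lemma}

\subsection{\sc Hidden Arms}\label{sec:hid}

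We use the hardness of label cover \cite{ALMSS,Raz}, in the regular form of \cite{Fei}. For every $\gamma>0$ there are finite alphabets $\Sigma,\Sigma'$ and a polynomial-time map from 3CNF formulas to simple biregular bipartite graphs with a function $\mathrm{pr}_e:\Sigma\to\Sigma'$ on each edge $e$. A labeling satisfies $e$ if $\mathrm{pr}_e$ sends the left label to the right label. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a fraction $\gamma$ of them. By taking disjoint copies, we may assume that the left vertex set $U$ is large.

Fix $K$ and a small $\eps>0$. Put $k=\lceil1/\eps\rceil+1$, $q=\lceil kK/\eps^2\rceil$, and $\ell=q/\eps^2$, and choose $\gamma=\eps/(Kk^2\ell^2)$.

\textbf{Queries.\ } The {\em body} is the set $U\times[q]^\Sigma$, of cardinality $N$, ordered so that each {\em block} $\{v\}\times[q]^\Sigma$ is an interval. For $l\in\Sigma$ and $c\in[q]$, the set $\{(v,x):x_l=c\}$ is a {\em slab} of $v$ with label $l$. For a subset $O$ of the body, the list $\mathcal L_O(v)$ consists of the labels of those slabs of $v$ of which $O$ contains at least a fraction $1-\eps$.

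A {\em query} is obtained by choosing a uniform right vertex and $k$ independent uniform edges $e_1,\dots,e_k$ at that vertex. Let $v_1,\dots,v_k$ be their left ends. The set $O$ {\em opens} the query if there are $l_i\in\mathcal L_O(v_i)$ with $\mathrm{pr}_{e_1}(l_1)=\dots=\mathrm{pr}_{e_k}(l_k)$. This property is monotone in $O$ and involves at most $k$ blocks. A query thus has at most $J=2^{kq^{|\Sigma|}}$ minimal opening sets $M_1,M_2,\dots$, all of them non-empty. Note that $J$ is a constant.

\textbf{The chain.\ } Let $G=\lceil\sqrt N\rceil$, $H=N+2G$, $H_0=\lceil\eps H\rceil$, and $\bar c=1$. An epoch consists of a preamble of $G$ steps, the body, and a postamble of $G$ steps. The position in the epoch is always displayed. At the start of the epoch a query is drawn and kept hidden.
\begin{itemize}[leftmargin=*]
\item Body position $p$ displays independent uniform keys $z_{p,1},\dots,z_{p,J}\in\Z_{H+1}$. It also displays and pays an independent reward $y_p$, uniform on $[H^2]$.
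\item The first step of the postamble tosses $H$ coins. If $S$ of them show heads, it pays $S-\sum_py_p$.
\item Every step of the postamble displays this payment, the query, and the residues $S+\sum_{p\in M_j}z_{p,j}\in\Z_{H+1}$, one for each minimal opening set.
\end{itemize}
All other steps of the epoch pay $0$. The state stores the display, the query, and the running sums, so the number of states is polynomial. This is a coin chain, and a learner whose pulls in the body open the query can compute $S$ from one pull in the postamble.

\begin{lemma}\label{lem:hid}
If the formula is satisfiable, these arms deliver $(1-O(\eps),\dots,1-O(\eps))$. Otherwise they are $(1+O(\eps))$-limited. The implied constants are absolute.
\end{lemma}

Lemmas~\ref{lem:reduction} and~\ref{lem:hid}, with $\eps$ small, give the first main result.

\begin{theorem}\label{thm:hid}
Let $\Theta=\Theta_0$ and $K\geq2$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no efficient policy has a ratio smaller than $K$ on environments with $K$ arms.
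\end{theorem}

\subsection{\sc Observed Arms}\label{sec:obs}

Here we need a hypothesis that is weaker than the randomized exponential time hypothesis.

\begin{assumption}\label{ass:sat}
For some $\eps_1>0$, no bounded-error randomized algorithm decides the satisfiability of 3CNF formulas of length $\ell$ in time $2^{O(\ell^{\eps_1})}$.
\end{assumption}

We reduce from three-dimensional matching. By \cite{Pet}, there is a rational $\eps_0>0$ and a polynomial-time map from 3CNF formulas to sets of triples in $\Z_q^3$ with the following property. Call triples {\em disjoint} if they differ in every coordinate. If the formula is satisfiable, there are $q$ pairwise disjoint triples. Otherwise there are at most $(1-\eps_0)q$. By taking copies, adding isolated triples, and halving $\eps_0$, we may assume that $q$ is a large prime.

\textbf{Tiles and the free set.\ } Fix an integer $r\geq2$, and put $k=2r+3$, $\Lambda=k+2$, and $m=\lceil q^{1/r}\rceil$. Choose an injection $x\mapsto(i_1(x),\dots,i_r(x))$ from $\Z_q$ to $[m]^r$, and distinct primes $p_1,\dots,p_m\in(q,2q)$. With $N=2\Lambda q\prod_ip_i$, the Chinese remainder theorem gives
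\[
\Z_N\cong\Z_\Lambda\times\Z_q\times\textstyle\prod_i\Z_{p_i}\times\Z_2 .
\]
We write an element as $(l,x,y,b)$, and call $l$ its {\em layer} and $x$ its {\em address}. Let $\mathrm{par}(y_i)$ be the parity of $y_i\in\{0,\dots,p_i-1\}$, and let $e_i$ be the $i$-th unit vector of $\prod_i\Z_{p_i}$. An integer is {\em free} if its residue $(l,x,y,b)$ satisfies
\[
l\in\{1,2,3\}\text{ and }b=0,\qquad\text{or}\qquad l\in\{2j+2,\,2j+3\}\text{ and }b=\mathrm{par}(y_{i_j(x)})\text{ for some }j\in[r].
\]
The other integers are {\em blocked}. They have density $\phi=1-k/(2\Lambda)\leq11/18$.

For each triple $(x_1,x_2,x_3)$ and each $\beta\in\Z_2^r$, take the $k$ residues
\begin{equation}\label{eq:tile}
(l,x_l,0,0)\quad(l=1,2,3),\qquad (2j+2,\,x_1,\,0,\,\beta_j),\quad(2j+3,\,x_1,\,e_{i_j(x_1)},\,\beta_j+1)\quad(j\in[r]),
\end{equation}
and represent the one in layer $l$ by an integer in $[2lN,(2l+1)N)$. The resulting set of integers is a {\em tile}. We add one more tile, the {\em filler} $\{2,4,\dots,2k\}$. Every tile lies in $[1,W]$, where $W=(2k+2)N$, and has gaps of at least $2$.

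\begin{lemma}\label{lem:pack}
\begin{enumerate}[label=(\roman*)]
\item Translates of the filler partition $\Z$.
\item If the formula is satisfiable, there is an $N$-periodic family of disjoint translates of tiles, consisting of free integers, with at least $(1-m/q)/(2\Lambda)$ members per unit length.
\item Otherwise, the free integers of an interval $I$ contain at most $(1-\eps_0)(|I|+2W)/(2\Lambda)$ disjoint translates of tiles.
\end{enumerate}
\end{lemma}

\textbf{The chain.\ } Put $g=2(k-2)$, $\bar c=g/2$, $K=N^3$, $H=H_0=2WN^8$, and $\zeta=\eps_0/(4\Lambda)$. Each epoch draws a {\em mode}. It is the frame mode with probability $4\zeta/K$. Otherwise it is uniform among the plain mode and one mode for each tile. A coin is {\em open} if its head is paid at once, in which case the state shows the number of heads at that step. The first half of an epoch is its {\em active} half, and runs as follows.
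\begin{itemize}[leftmargin=*]
\item {\em Plain mode.} Each step tosses $g$ open coins.
\item {\em Frame mode.} Blocked positions toss $g+2$ open coins, and free positions toss none.
\item {\em Mode of a tile $T$.} There are no open coins. Each {\em copy} $T+iW=\{t_1<\dots<t_k\}$, $0\leq i<H/(2W)$, has $k-1$ counters. Counter $j$ is part of the state during $[t_j,t_{j+1}]$, and starts from a uniform value in $[N]$. At each of the times $t_j+1$ and $t_{j+1}$, it increases by the number of heads in a {\em batch} of $k-1$ coins. Its initial value is subtracted from the reward at time $t_j$, and its final value is added to the reward at time $t_{j+1}$.
\end{itemize}
A copy has $2(k-1)^2=gk+2$ coins. In every mode the active half has at most $gH/2$ coins. The second half tosses between $0$ and $g$ open coins per step, in a fixed pattern that brings the total to $gH/2$. The state consists of the mode, the position, the current open heads, and the live counters, and it is observed in full. This is a coin chain with $Z=\poly(N)$, in which $h$ is minus the value of the unfinished counter, if there is one.

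A pull is normally worth at most $g$ coins. The learner gains two more by pulling a frame at a blocked position, or by pulling all $k$ points of a copy. When exactly one frame is active, it therefore faces the packing problem of Lemma~\ref{lem:pack}. The number of active frames is asymptotically Poisson with mean $\zeta$. Let $\pi_0=e^{-\zeta}$, $\pi_1=\zeta e^{-\zeta}$, and $\pi_2=1-\pi_0-\pi_1$.

\begin{lemma}\label{lem:obs}
Let $V=g+2\pi_0/k+2\pi_1(\phi+1/(2\Lambda))$. If the formula is satisfiable, the arms deliver $(V-o(1))/K$ each, by a rule that pulls every arm once in any $N^4$ consecutive steps. Otherwise they are $(V-\zeta^2+o(1))$-limited.
\end{lemma}

We have $Z=2^{O(q^{1/r}\log q)}$, and $q$ is polynomial in the length $\ell$ of the formula. For a large constant $r$, this gives $\poly(Z)=2^{O(\ell^{\eps_1})}$. Lemma~\ref{lem:reduction}, with $\Vy=V-\zeta^2/3$ and $\Vn=V-2\zeta^2/3$, now yields the second main result.

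\begin{theorem}\label{thm:obs}
Let $\Theta=\Theta_0$. Under Assumption~\ref{ass:sat}, there is $c>0$ such that no efficient policy has ratio $1+c$ on observed environments.
\end{theorem}

\begin{remark}
In both theorems, the policy that outperforms the efficient ones does not know $\bt$. It needs only a satisfying assignment. In Theorem~\ref{thm:obs} its delays never exceed $R=2N^4$. The theorem therefore also holds when the benchmark is restricted by the $R$-max-delay constraint of \cite{KTMT}, with $R$ given in unary.
\end{remark}

The construction also applies to the constant of \cite{KTMT} with a continuous parameter space. Recall that
\begin{equation}\label{eq:TR}
T_R^\star(\bt)=\sup_{\nu\in\Sigma_R(\bt)}\ \inf_{\bl}\ \sum_{\mathbf d,\mathbf i,a}\nu(\mathbf d,\mathbf i,a)\,\KL\big(P_{\theta_a}^{d_a}(\cdot|i_a)\,\big\|\,P_{\lambda_a}^{d_a}(\cdot|i_a)\big).
\end{equation}
Here $\Sigma_R(\bt)$ is the set of stationary laws of the delays $\mathbf d$, the last observed states $\mathbf i$, and the selected arm $a$, with all delays at most $R$. The infimum is over all $\bl$ with $\lambda_b>\lambda_{a^\star(\bt)}$ for some $b$.

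\begin{corollary}\label{cor:TR}
Let the parameter space be $[-1,2]$. Under Assumption~\ref{ass:sat}, there is $c>0$ such that $T_R^\star(\bt^\circ)$ cannot be approximated within a factor $1+c$ in polynomial time, even when $K$, $R$, and $f$ are given in unary.
\end{corollary}

\section{\sc Achievability: Efficient Policies for Best Arm Identification}\label{sec:ach}

From now on $\Theta$ is any finite parameter space. We first turn sampling rules into policies, and then give a rule for each model.

\subsection{\sc Parameter Estimates, Stopping Rule, and Recommendation Rule}

Suppose that for each instance $\bt$ we have an $n$-step rule $\sigma_\bt$ and a number $T_\bt\geq T_0>0$ with
\begin{equation}\label{eq:cert}
I(\sigma_\bt;\bt,\bl)\geq T_\bt\qquad\text{for all }\bl\in\Alt(\bt).
\end{equation}
Algorithm~\ref{alg:main} guesses the instance and uses the corresponding rule to verify the guess.

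\begin{algorithm}[ht]
\caption{Estimate and verify}\label{alg:main}
\begin{algorithmic}[1]
\FOR{attempt $j=1,2,\dots$}
\STATE Pull the arms cyclically, $n_0$ times each. Let $\widehat\theta_a\in\Theta$ be the parameter whose mean is closest to the average reward of arm $a$. If $\bth$ is not an instance, go to the next attempt.
\STATE Set $m=\lceil(1+\eps/2)(L+j)/(nT_\bth)\rceil$.
\STATE Repeat $m$ times: pull the arms cyclically for $n_1\geq K$ steps and discard the observations, then run $\sigma_\bth$.
\STATE Let $\ell(\bl)$ be the sum of the log-likelihoods of the $m$ transcripts under $\P_\bl^{\sigma_\bth}$.
\STATE If $\ell(\bth)-\max_{\bl\in\Alt(\bth)}\ell(\bl)\geq L+j+m$, stop and output $a^\star(\bth)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{\sc Arms Selection Rule for Hidden Arms}

The {\em block rule} pulls arm $1$ for $n/K$ consecutive steps, then arm $2$ for $n/K$ steps, and so on. We compare it with the rate obtained by watching every arm at every step,
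\[
\Tf(\bt)=\min_{\bl\in\Alt(\bt)}\sum_aD(\theta_a,\lambda_a)\ \geq\ 1/s .
\]

\subsection{\sc Arms Selection Rule for Observed Arms}

\textbf{The relaxation.\ } For $0\leq t<t'\leq n$, let the variable $y_a(t,i,t')\geq0$ stand for the probability that arm $a$ is seen in state $i$ at time $t$ and is next seen at time $t'$. Define
\begin{gather*}
z_a(0,i)=\mu_{\theta_a}(i),\qquad z_a(t',j)=\sum_{t<t',\,i}y_a(t,i,t')\,P_{\theta_a}^{t'-t}(j|i)\quad(t'\geq1),\\
G_a(\lambda)=\sum_{t,i,t'}y_a(t,i,t')\,\KL\big(P_{\theta_a}^{t'-t}(\cdot|i)\,\big\|\,P_\lambda^{t'-t}(\cdot|i)\big).
\end{gather*}
Let $\Tl(\bt)$ be the maximum of $n^{-1}\min_{\bl\in\Alt(\bt)}\sum_aG_a(\lambda_a)$ subject to
\begin{equation}\label{eq:LP}
\sum_{t'}y_a(t,i,t')\leq z_a(t,i)\quad\text{for all }a,t,i,\qquad\qquad\sum_{a,t,i,t'}y_a(t,i,t')\leq n .
\end{equation}
By \eqref{eq:sep}, this is a linear program of polynomial size. An optimal solution gives a {\em plan} for each arm. The plan first requests the state at time $0$. After receiving the answer $i$ for time $t$, it requests time $t'$ with probability $y_a(t,i,t')/z_a(t,i)$, and ends with the remaining probability. When the answers are the true states of a stationary arm, the triple $(t,i,t')$ occurs with probability $y_a(t,i,t')$.

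\textbf{The bridge rule.\ } This rule has $n^2$ steps. For each arm independently, cut $\Z$ into periods of length $n+1$ with a uniform offset. In each period contained in $[1,n^2]$, start the arm's plan with probability $1/2$, independently. Give the arms the priority order $1,\dots,K$ or its reverse, each with probability $1/2$.

At time $t$, an arm is {\em pending} if it has an unanswered request for a time at most $t$. Pull the pending arm $a$ of highest priority. If no arm is pending, pull any arm and discard the result. Then answer, in order, all requests of arm $a$ for times at most $t$, including those generated by these answers.
\begin{itemize}[leftmargin=*]
\item A request for time $t$ is answered by the observed state $X_t^a$.
\item A request for a time $t_1<t$ is answered by a random state $i$, drawn with probability proportional to
\begin{equation}\label{eq:bridge}
P_{\theta_a}^{t_1-t_0}(i|i_0)\,P_{\theta_a}^{t-t_1}(X_t^a|i).
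\end{equation}
Here $t_0$ is the latest time before $t_1$ for which a state $i_0$ of this arm has been observed or given as an answer. If there is no such time, the first factor is $\mu_{\theta_a}(i)$.
\end{itemize}
The simulated answers affect only the schedule. The likelihoods in Algorithm~\ref{alg:main} use the real observations.

\section{\sc Theoretical Guarantees}\label{sec:guar}

\begin{lemma}\label{lem:wrapper}
Assume \eqref{eq:cert}, and let $\eps\in(0,1)$ and $n\geq\poly(s,1/\eps,1/T_0)$. For suitable $n_0,n_1\leq\poly(s,n)$, Algorithm~\ref{alg:main} belongs to $\Pi(\delta)$ for every $\delta$, and
\[
\E_\bt[\tau]\leq(1+\eps)L/T_\bt\qquad\text{for all }\bt\text{ and all }L\geq\poly(s,n).
\]
It is efficient if $n\leq\poly(s)$ and, given $\bt$, one can compute $T_\bt$ and run $\sigma_\bt$ in polynomial time.
\end{lemma}

\begin{proposition}\label{prop:block}
In every environment, $\overline T_n(\bt)\leq\Tf(\bt)$. The block rule satisfies \eqref{eq:cert} with $T_\bt=\Tf(\bt)/K-\poly(s)/n$.
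\end{proposition}

\begin{proposition}\label{prop:bridge}
In every observed environment, $\Tl(\bt)\geq\max\{\overline T_n(\bt),\Tf(\bt)/K\}$. For $n\geq8K$, the bridge rule satisfies \eqref{eq:cert} with $T_\bt=(1/4-2K/n)\,\Tl(\bt)$.
\end{proposition}

Take $n$ to be a large polynomial in $s$, and combine each proposition with Lemmas~\ref{lem:converse} and~\ref{lem:wrapper}. This gives the following.

\begin{theorem}\label{thm:upper}
For every finite $\Theta$ and every $\eps>0$, there is an efficient policy with ratio $(1+\eps)K$ on all environments with $K$ arms, and an efficient policy with ratio $4+\eps$ on all observed environments.
\end{theorem}

For $\Theta=\Theta_0$, Theorems~\ref{thm:hid}, \ref{thm:obs}, and~\ref{thm:upper} together state that
\[
\alpha_{\rm hid}(K)=K\quad\text{if }\mathsf{NP}\not\subseteq\mathsf{BPP},\qquad\qquad 1<\alpha_{\rm obs}\leq4\quad\text{under Assumption~\ref{ass:sat}.}
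\]

\section{\sc Concluding Remarks and Future Directions}\label{sec:concl}

Restless arms generate information while they are unobserved, and a good schedule can recover up to $K$ times as much of it as the block rule. We have shown that the computational cost of this gain depends on what a pull reveals. If the state is seen, a late pull tells the learner as much about the arm's future as a punctual one, and a constant fraction of the optimal rate is available in polynomial time. The full rate is not. If the state is hidden, no part of the gain can be guaranteed in polynomial time, even with two arms.

\textbf{Future directions:} The constant $c$ in Theorem~\ref{thm:obs} is small, and we do not know the exact value of $\alpha_{\rm obs}$. Our reduction for observed arms has subexponential size, and it would be interesting to know whether $\mathsf{NP}\not\subseteq\mathsf{BPP}$ suffices. Both lower bounds use state spaces and mixing times that grow with the input, and say nothing when these are bounded. Finally, we have proved the upper bounds for finite $\Theta$ only. A continuous parameter space would require an analysis of the bridge rule at an estimated parameter.

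\appendix

\section{Proof of Lemma~\ref{lem:converse}}

Assume $\E_\bt[\tau]<\infty$, and continue to select arms arbitrarily after time $\tau$. For $j\geq0$, block $j$ consists of the times $jn+1,\dots,(j+1)n$. Let $\mathcal G_j$ be generated by the transcript up to time $jn$ and by $\mathbf X_0,\mathbf X_n,\dots,\mathbf X_{jn}$. Put $J=\lceil\tau/n\rceil+1$. Then $E\in\mathcal G_J$, and for $j\geq1$ the event $\{J>j\}=\{\tau>(j-1)n\}$ belongs to $\mathcal G_{j-1}$.

Let $\Delta(\bl)$ be the KL divergence between $\P_\bt$ and $\P_\bl$ on $\mathcal G_J$. By data processing, $\Delta(\bl)\geq\P_\bt(E)L-\log2$ for every alternative $\bl$. Let $\Delta_j(\bl)$ be the conditional divergence of the transcript of block $j$ given $\mathcal G_j$. Revealing a state vector costs at most $\kappa$, and $\Delta_0\leq n\kappa$. The chain rule gives
\[
\Delta(\bl)\leq(n+2)\kappa+\sum_{j\geq1}\P_\bt(J>j)\,\big(\E_\bt[\Delta_j(\bl)\mid J>j]+\kappa\big).
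\]

Define an informed rule $\sigma_j$ as follows. On input $\mathbf x$, it draws a history from $\P_\bt(\,\cdot\mid J>j,\ \mathbf X_{jn}=\mathbf x)$ and selects arms for $n$ steps as the learner would after that history. We have
\begin{equation}\label{eq:mix}
\big|P_\theta^{t}(i'|i)/\mu_\theta(i')-1\big|\leq2^{-\lfloor t/s\rfloor}/p_* .
\end{equation}
Since $\{J>j\}\in\mathcal G_{j-1}$, the conditional law of $\mathbf X_{jn}$ given this event is at most $(1+\eps/2)\mu_\bt$. Hence $\E_\bt[\Delta_j(\bl)\mid J>j]\leq(1+\eps/2)\,nI^\circ(\sigma_j;\bt,\bl)$.

Let $\sigma$ choose $j\geq1$ with probability proportional to $\P_\bt(J>j)$ and run $\sigma_j$. The choice of $j$ is part of the transcript, so $I^\circ(\sigma;\bt,\bl)$ is the corresponding average. Pick $\bl$ with $I^\circ(\sigma;\bt,\bl)\leq T$. The inequality follows from $\kappa\leq\eps nT/2$ and $\sum_{j\geq1}\P_\bt(J>j)\leq\E_\bt[\tau]/n+1$. For the last assertion, let $E$ be the event that the output is $a^\star(\bt)$. \qed

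\section{Proof of Lemma~\ref{lem:positive}}

\textbf{The coin chain is an exponential family.\ } Let $Q_\theta$ be its TPM. A transition $x\to x'$ tosses $\bar c+\chi(x')-\chi(x)$ coins, of which $f(x')-h(x')+h(x)$ show heads. With $\bar v_\theta=\exp(-\theta h-A_0(\theta)\chi)$, it follows that
\[
Q_\theta(x'|x)=Q_0(x'|x)\,e^{\theta f(x')-\bar cA_0(\theta)}\,\bar v_\theta(x')/\bar v_\theta(x).
\]
From any state, the chain is idle after $H$ steps with probability at least $(1-1/H_0)^H$, which is at least a constant $c_0>0$. So all rows of $Q_\theta^H$ dominate a common measure of mass $c_0$.

\textbf{The perturbation.\ } Let $P=(1-\gamma)Q_0+\gamma\mathbf 1\mathbf 1^\top/|\mathcal S|$. Conjugate the tilt of $P$ by $\bar v_\theta$ and divide by $(1-\gamma)e^{\bar cA_0(\theta)}$. The result is $Q_\theta+F$, where $F$ is positive and has row sums at most $\xi=\gamma e^{\poly(Z)}$. Let $\rho,v$ be the Perron--Frobenius eigenvalue and right eigenvector of $Q_\theta+F$, with $\max v=1$. Then $1\leq\rho\leq1+\xi$ and $\|v-Q_\theta v\|_\infty\leq2\xi$, so $\|v-Q_\theta^Hv\|_\infty\leq2H\xi$. Since $Q_\theta^H$ contracts oscillations by the factor $1-c_0$, we get $\min v\geq1-4H\xi/c_0$.

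Now $P_\theta(x'|x)=(Q_\theta+F)(x'|x)\,v(x')/(\rho v(x))$. For any $\beta>0$, a choice $\gamma=\beta\,2^{-\poly(Z)}$ therefore gives
\begin{equation}\label{eq:dom}
P_\theta\geq(1-\beta)Q_\theta\qquad\text{for all }\theta\in[-1,2].
\end{equation}
We take $\beta=2^{-\poly(Z)}$ with a sufficiently large polynomial. Then $P_\theta$ has mixing time $O(H)$, its stationary law is within $O(H\beta)$ of that of $Q_\theta$, and $D(\theta,\lambda)=\bar c\,d(\theta,\lambda)+o(1)$. The environment thus has size $\poly(Z)$, and $\kappa\leq\poly(Z)\log(1/\beta)$.

\textbf{Part (i).\ } Fix an informed rule and an initial state vector. Let $p,q$ be the laws of the transcript under $\bt,\bl$ in the environment, and let $p^0,q^0$ be the laws for the coin chain. With $\beta'=nK\beta$, \eqref{eq:dom} gives $p\geq(1-\beta')p^0$ and $q\geq(1-\beta')q^0$. Write $p=(1-2\beta')p^0+2\beta'p^1$, and likewise for $q$. Then $p^1\leq p/(2\beta')$ and $q^1\geq q/2$, while $p\leq e^{n\kappa}q$. By convexity,
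\[
\KL(p\|q)\leq\KL(p^0\|q^0)+2\beta'\big(n\kappa+\log(1/\beta')\big).
\]
Replacing one stationary law by the other changes the rate by $O(KH\beta\kappa)$. For $n\leq2^Z$, the two errors total at most $2^{-Z}$.

\textbf{Part (ii).\ } Extend the delivering rule to observation sequences that are impossible in the coin chain, keeping its bounds on $S_a$ and $m_a$ and any pulls it makes at fixed times. For one run, let
\[
\varphi=\sum_a\big[(\theta_a-\lambda_a)S_a-m_a(A_0(\theta_a)-A_0(\lambda_a))\big].
\]
For the coin chain, from any initial state vector, $\E_\bl[e^\varphi]=1$ and $\E_\bt[\varphi]\geq B\sum_aV_a\,d(\theta_a,\lambda_a)$. Since $|\varphi|\leq\poly(Z)$, \eqref{eq:dom} shows that these expectations change by at most $BK\beta e^{\poly(Z)}\leq2^{-Z-1}$ in the environment. Let $\Phi$ be the sum of $\varphi$ over the runs. The claim follows from the Markov property and the Donsker--Varadhan inequality $\KL(\P_\bt^\sigma\|\P_\bl^\sigma)\geq\E_\bt[\Phi]-\log\E_\bl[e^\Phi]$. \qed

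\section{Proof of Lemma~\ref{lem:reduction}}

Choose $\eps>0$ with $\alpha(1+3\eps)/\Vy\leq(1-5\eps)/\Vn$. Let $n$, and then $L$, be large polynomials in $Z$. Put $Y=KL/(2d_0\Vn)$ and $t=\lceil Y/\eps\rceil$. Simulate the efficient policy under $\bt^\circ$ for at most $t$ steps, and let $E$ be the event that it stops and outputs arm $1$. We show that the mean of the bounded variable $X=\mathbf 1_E-\min(\tau,t)/Y$ is at least $3\eps$ for satisfiable formulas and at most $2\eps$ otherwise. A constant number of simulations then decides satisfiability.

\textbf{Satisfiable formulas.\ } In an alternative to $\bt^\circ$ with best arm $b$, either $\lambda_b=\theta_+$, or $\lambda_b=1$ and $\lambda_1=-1$. In both cases $\sum_ad(\theta_a^\circ,\lambda_a)\geq2d_0$. Apply Lemma~\ref{lem:wrapper}, using the repeated delivering rule for every instance. By Lemma~\ref{lem:positive}(ii), we may take $T_0=\Omega(1/K)$ and $T_{\bt^\circ}=2d_0\Vy/K-2^{-Z}$. Hence $\OPT_\delta(\bt^\circ)\leq(1+3\eps)KL/(2d_0\Vy)$, and the efficient policy has $\E[\tau]\leq(1-5\eps)Y$. Markov's inequality gives $\P(E)\geq1-\eps-\delta$, and so $\E[X]\geq3\eps$.

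\textbf{Unsatisfiable formulas.\ } Draw an alternative $\bl$ at random. Choose $b\neq1$ uniformly. With probability $2/K$ exchange the parameters of arms $1$ and $b$, and otherwise raise that of arm $b$ to $\theta_+$. Then $d(\theta_a^\circ,\lambda_a)$ has mean $2d_0/K$ for every arm $a$. Lemma~\ref{lem:positive}(i) therefore gives $\overline T_n(\bt^\circ)\leq2d_0\Vn/K+2^{-Z}$. Apply Lemma~\ref{lem:converse} to $\min(\tau,t)$ and $E$, with $\eps^2$ in place of $\eps$, and divide by $L$. We obtain
\[
\P(E)\leq(1+\eps^2)\,\E[\min(\tau,t)]/Y+o(1),
\]
and so $\E[X]\leq\eps+o(1)$. \qed

\section{Proof of Lemma~\ref{lem:hid}}\label{app:hid}

We say that an observation of arm $a$ is {\em worth $w$ coins} if its conditional divergence, given the past, is at most $w\,d(\theta_a,\lambda_a)$ for all $\bl$. The following fact is used here and in Appendix~\ref{app:obs}.

\textbf{Masking.\ } Let $S$ be the number of heads in $c$ coins, and let $Y$ be independent and uniform on $[M]$, where $M>c$. Then $S+Y$ is worth $c^2/M$ coins, and so is $S-Y$. Indeed, for every value of $S$, the sum $S+Y$ has mass $1/M$ at each point of $\{c+1,\dots,M\}$. Its law is thus a mixture of a fixed law, with weight $1-c/M$, and a randomized function of $S$. Convexity and data processing give the claim. The case of $S-Y$ follows by replacing $Y$ with $M+1-Y$.

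\subsection{Satisfiable Formulas}

Fix a satisfying labeling $v\mapsto l(v)$, and let $B=H^2$. The rule pulls arm $a$ at all times congruent to $a$ modulo $G$. We call these pulls {\em sweeps}. They meet every preamble and postamble contained in the run. For each epoch whose preamble it sees, the rule draws an independent uniform $c\in[q]$ and requests the body positions $(v,x)$ with $x_{l(v)}=c$. A step outside the sweeps that is requested by exactly one arm goes to that arm, and all remaining steps go to arm $1$. If an epoch lies within the run and the pulled positions open its query, the rule computes $S$, adds it to $S_a$, and adds $H$ to $m_a$. These decisions depend only on the epoch times, the queries, and the rule's own randomness. So $(m_a,S_a)_a$ has the required form.

Condition on the epoch times, and consider an epoch within the run. Sweeps meet at most $K(N/G+1)=o(|U|)$ of its blocks. Each $v_i$ is uniform on $U$, so with probability $1-o(1)$ no queried block meets a sweep. Condition also on the query and on $c$. Any given step is requested by another arm with probability at most $K/q$. By Markov's inequality, the requested slab of $v_i$ loses more than a fraction $\eps$ of its points to other arms with probability at most $K/(q\eps)$. The query is therefore opened with probability at least $1-kK/(q\eps)-o(1)\geq1-\eps-o(1)$. By Wald's identity, each arm has on average at least $B/(H+H_0)-O(1)$ epochs within the run. Hence $\E[m_a]\geq(1-O(\eps))B$.

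\subsection{Unsatisfiable Formulas}

We first show that every fixed subset $O$ of the body satisfies
\begin{equation}\label{eq:open}
\P(O\text{ opens a random query})\leq\frac{1+\eps}{1-2\eps}\cdot\frac{|O|}N+\frac\eps K .
\end{equation}
Call $v$ {\em heavy} if $O$ contains more than a fraction $1-2\eps$ of its block, and {\em light} otherwise. The fraction of heavy vertices is at most $|O|/((1-2\eps)N)$. By Markov's inequality and $k/(k-1)\leq1+\eps$, the probability that $v_i$ is heavy for at least $k-1$ indices $i$ is at most the first term of \eqref{eq:open}.

Let $v$ be light, and let $x$ be uniform on $[q]^\Sigma$. The functions $\E[\mathbf 1_O(v,x)\mid x_l]-\E[\mathbf 1_O(v,x)]$, $l\in\Sigma$, are projections of $\mathbf 1_O(v,\cdot)$ onto orthogonal subspaces, so their squared norms sum to at most $1$. Each $l\in\mathcal L_O(v)$ contributes at least $\eps^2/q$. Hence $|\mathcal L_O(v)|\leq\ell$.

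For any labeling of $U$, two independent edges at a uniform right vertex have equal projected labels with probability at most $\gamma$. This is because the probability is at most the fraction of edges satisfied when each right vertex takes its most frequent projected label. Now label each light vertex with a non-empty list by a uniform element of that list, and the other vertices arbitrarily. If $v_i$ and $v_j$ are light and their projected lists intersect, their projected labels agree with probability at least $1/\ell^2$. (If $v_i=v_j$, then $e_i=e_j$ and they always agree.) So the probability that some pair $i\neq j$ is light with intersecting projected lists is at most $k^2\ell^2\gamma=\eps/K$. An opened query with at least two light indices has such a pair. This proves \eqref{eq:open}.

Now take an informed $n$-step rule with $n\geq H^2$. Enlarge its transcript by revealing all epoch times at the start, and the display of each postamble at the first step of that postamble. This can only increase the divergence. The epoch times have a law that does not depend on the parameters. A pull of an idle arm is worth one coin. A pull during an epoch is worth nothing, since it shows either fresh uniform variables or known values.

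It remains to count the postambles. Each is worth $H$ coins at most, and we use this bound for the epochs in progress at time $0$. Consider a later epoch, and let $O$ be its set of pulled body positions. Nothing revealed before the postamble depends on the query, the unseen keys, or the unseen rewards. Suppose that $O$ is not the whole body and does not open the query. Then each residue contains its own unseen key, so the residues are uniform and independent of everything else that is revealed. The payment contains an unseen $y_p$, so by masking the postamble is worth $H^2/H^2=1$ coin. Given $O$, the remaining case has probability at most the right side of \eqref{eq:open}, which exceeds $1$ when $O$ is the whole body.

There are at most $K(n/H+1)$ later epochs. The number of idle pulls and the numbers $|O|$ add up to at most $n$. Let $nw_a$ be the expected total worth of the observations of arm $a$. Then
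\[
\sum_aw_a\leq\frac{1+\eps}{1-2\eps}\cdot\frac HN+\Big(\eps+\frac KH\Big)\Big(1+\frac Hn\Big)+\frac{KH}n=1+O(\eps).\qquad\qed
\]

\section{Proof of Lemma~\ref{lem:pack}}

\textbf{Part (i).\ } Translate the filler by the elements of $\{0,1\}+2k\Z$.

\textbf{Part (iii).\ } Free integers miss two adjacent layers. A translate of the filler meets all layers except two that differ by $2$. Since $\Lambda\geq9$, it cannot consist of free integers.

Let $T$ be the tile \eqref{eq:tile}, and suppose that $T+z$ is free, where $z\equiv(l,x,y,b)$. Its layers are $\{1,\dots,k\}+l$, which forces $l=0$. The point in layer $1$ then forces $b=0$. Fix $j$, and put $i=i_j(x_1)$ and $i'=i_j(x_1+x)$. The points in layers $2j+2$ and $2j+3$ are free only if
\[
\beta_j=\mathrm{par}(y_{i'})\qquad\text{and}\qquad\beta_j+1=\mathrm{par}\big((y+e_i)_{i'}\big).
\]
This requires $i'=i$. As this holds for all $j$, we get $x=0$. Thus $z$ is a multiple of $2\Lambda q$.

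If two triples agree in coordinate $l$, their tiles share the point in layer $l$. So disjoint translates with the same $z$ come from disjoint triples, and there are at most $(1-\eps_0)q$ of them. At most $(|I|+W)/(2\Lambda q)+1$ values of $z$ are possible, and $2\Lambda q\leq W$. The bound follows.

\textbf{Part (ii).\ } Fix $q$ disjoint triples. Call a multiple $z\equiv(0,0,y,0)$ of $2\Lambda q$ {\em good} if $y_i\neq p_i-1$ for all $i$. At least a fraction $1-m/q$ of the multiples are good. For each good $z$ and each of the $q$ triples, translate by $z$ the tile with $\beta_j=\mathrm{par}(y_{i_j(x_1)})$. All its points are free, because adding $e_i$ to $y$ changes the parity of coordinate $i$.

These translates are disjoint. Indeed, the layer and the address of a covered integer determine the triple. Its third coordinate then determines $y$, and hence $\beta$ and the tile. Subtracting the point of that tile in the same layer gives $z$. \qed

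\section{Proof of Lemma~\ref{lem:obs}}\label{app:obs}

The {\em skeleton} of the arms consists of their epoch times and modes. Its law does not depend on the parameters, and it is independent of the coins. In stationarity an arm is active with probability $1/4$, and is an active frame with probability $\zeta/K$. The probabilities of no active frame, exactly one, and at least two are thus $\pi_0+o(1)$, $\pi_1+o(1)$, and $\pi_2+o(1)$. On average, at most $K/H$ arms enter or leave an active half per step.

\subsection{Satisfiable Formulas}

The rule runs for $B=N^2H$ steps, in rounds of $N^4$ steps. Each round begins with one pull of every arm. This reveals the modes and positions of the {\em usable} arms, those that are active throughout the round. The round is {\em good} if some usable arm is plain and, for each tile $T$ and each $z\in\Z_W$, some usable arm has its copies at the times $T+z+W\Z$. In a good round, every translate of a tile that lies in the rest of the round is a copy of some usable arm. In other rounds nothing is counted. The rest of a good round is spent as follows.
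\begin{itemize}[leftmargin=*]
\item If there is no usable frame, use the partition of Lemma~\ref{lem:pack}(i).
\item If there is exactly one, pull it at its blocked positions, and use the family of Lemma~\ref{lem:pack}(ii), aligned with this frame.
\item If there are more, use no translates.
\end{itemize}
For each chosen translate that lies in the rest of the round, pull an arm of which it is a copy at all $k$ points. This reveals the initial and final value of each counter, and hence the number of heads in $gk+2$ coins. At all remaining steps, pull a usable plain arm. Choices among suitable arms are uniform. The rule adds up the coins and heads that it reads. Its decisions depend only on the skeleton and its own randomness, so $(m_a,S_a)_a$ has the required form.

Suppose that the skeleton is stationary at the start of a round. With probability $1-O(KN^4/H)=1-o(1)$, the usable arms are exactly those active at the start. There are at most $N$ tiles. So the plain mode, and each pair $(T,z)$, is offered by a given arm with probability $\Omega(N^{-2})$. Since $K=N^3$, a union bound shows that the round is good with probability $1-o(1)$. Up to $o(1)$, the three cases yield $g+2/k$, $g+2\phi+1/\Lambda$, and $g$ coins per step. The expected yield is therefore $V-o(1)$ per step, and by exchangeability each arm contributes a fraction $1/K$ of it.

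From any initial state vector, the skeleton after $NH$ steps is within $K(3/4)^N=o(1/K)$ of stationarity in total variation. Hence $\E[m_a]\geq(V-o(1))B/K$.

\subsection{Unsatisfiable Formulas}

Take an informed $n$-step rule with $n\geq H$, and reveal the whole skeleton at the start. Given the skeleton, the open coins and the different counters are independent. A pull is therefore worth the sum of three terms: the open coins of that step, the coins added to a previously seen counter since it was last seen, and the worth of the counters seen for the first time. At most one counter seen for the first time contains coins, so by masking the third term is at most $4(k-1)^2/N$.

Consider a copy $\{t_1<\dots<t_k\}$ with $t_1\geq1$, and suppose that its arm is pulled $v\geq1$ times in $[t_1,t_k]$. Call the copy {\em complete} if all its $k$ points are pulled. We claim that the second terms of these pulls total at most
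\begin{equation}\label{eq:copy}
gv+2\cdot\mathbf 1\{\text{the copy is complete}\}.
\end{equation}
Two different times have at most one live counter in common, so the total is at most $2(k-1)(v-1)$. For $v\leq k-1$ this is at most $2(k-2)v=gv$. Now let $v\geq k$. The copy has $gk+2$ coins in all. The first batch of counter $j$ is counted only if $t_j$ is pulled, and the second only if $t_{j+1}$ is pulled. An incomplete copy thus loses at least $k-1\geq2$ coins. This proves \eqref{eq:copy}.

A {\em bonus} is a complete copy, or a pull of an active frame at a blocked position. Different bonuses occupy disjoint sets of times. Each arm has at most one copy in progress at time $0$. If $nw_a$ is the expected total worth of the pulls of arm $a$, then
\[
n\sum_aw_a\leq gn+2\,\E[\#\text{bonuses}]+4(k-1)^2n/N+K(gk+2).
\]

Cut $[1,n]$ into intervals at the times when the set of active frames changes. The expected number of cuts is at most $Kn/H$, and at most $W$ complete copies straddle each cut. Consider one interval $I$.
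\begin{itemize}[leftmargin=*]
\item With no active frame, it contains at most $|I|/k$ bonuses.
\item With one active frame, each bonus either occupies a blocked time of that frame, or is a translate of a tile inside its free times. By Lemma~\ref{lem:pack}(iii), there are at most $(\phi+(1-\eps_0)/(2\Lambda))|I|+O(W)$ bonuses.
\item With more active frames, there are at most $|I|$ bonuses.
\end{itemize}
The skeleton is stationary and $WK/H=o(1)$. Therefore
\[
\sum_aw_a\leq V-\pi_1\eps_0/\Lambda+2\pi_2+o(1).
\]
Finally, $\pi_1\geq\zeta/2$, $\eps_0/\Lambda=4\zeta$, and $\pi_2\leq\zeta^2/2$. The right side is thus at most $V-\zeta^2+o(1)$. \qed

\section{Proof of Corollary~\ref{cor:TR}}

Apply Lemma~\ref{lem:positive} to the chain of Section~\ref{sec:obs}, and let $R=2N^4$. Write $\Psi(\nu,\bl)$ for the sum in \eqref{eq:TR} at $\bt^\circ$.

\textbf{Unsatisfiable formulas.\ } Given $\nu\in\Sigma_R(\bt^\circ)$, draw the initial delays and last observed states from $\nu$, and select arms according to $\nu(a\mid\mathbf d,\mathbf i)$. The first $n$ observations have divergence $n\Psi(\nu,\bl)$. Under $\bt^\circ$, the law of $\mathbf X_t$ is determined by that of the delays and last observed states at time $t+1$. It is therefore constant in $t$, and so equals $\mu_{\bt^\circ}$. Revealing $\mathbf X_0$ gives $\Psi(\nu,\bl)\leq I^\circ(\sigma;\bt^\circ,\bl)+\kappa/n$, where the informed rule $\sigma$ draws the initial $(\mathbf d,\mathbf i)$ from its conditional law given $\mathbf X_0$. Use Lemma~\ref{lem:positive}(i), and raise the parameter of the arm $b\neq1$ with the smallest $w_b$ to just above $1$. For a large polynomial $n$, we get
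\[
K\,T_R^\star(\bt^\circ)\leq d_0(V-\zeta^2)+o(1).
\]

\textbf{Satisfiable formulas.\ } Change the delivering rule as follows. In each round, with probability $\eps$, it pulls only arm $1$ after the initial $K$ steps, and counts the coins of its idle steps. The arms then deliver $V_1=\Omega(\eps)$ and $V_b=(1-\eps)(V-o(1))/K$ for $b\neq1$. Repeat this rule forever. Its delays are at most $R$, and by flow conservation \cite[Section 3]{KTMT} any limit point $\nu$ of its expected state-action frequencies lies in $\Sigma_R(\bt^\circ)$. The chain rule and Lemma~\ref{lem:positive}(ii) give $\Psi(\nu,\bl)\geq\sum_aV_a\,d(\theta_a^\circ,\lambda_a)-2^{-Z}$. In an alternative, either $\lambda_1\leq1-\eps$, in which case the sum is bounded below by a positive constant, or $\lambda_b\geq1-\eps$ for some $b\neq1$. Hence
\[
K\,T_R^\star(\bt^\circ)\geq(1-\eps)\,d(-1,1-\eps)\,V-o(1).
\]
For small $\eps$, the two bounds differ by a constant factor. A sufficiently good approximation of $T_R^\star(\bt^\circ)$ would therefore decide satisfiability in time $\poly(Z)$. \qed

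\section{Proof of Lemma~\ref{lem:wrapper}}

Since $(\theta-\lambda)(\eta_\theta-\eta_\lambda)=D(\theta,\lambda)+D(\lambda,\theta)\geq2/s$, distinct means differ by $\Omega(1/s)$. The pulls in line 2 do not depend on the observed states. By mixing, each average reward has mean squared error at most $\poly(s)/n_0$, given any past. Choose $n_0$ so that $\bth\neq\bt$ with conditional probability at most $1/n$. By \eqref{eq:mix}, we can choose $n_1\leq\poly(s)\log n\leq\eps n/10$ so that, given everything before the $n_1$ discarded pulls, the law of the state vector after them is within a factor $1\pm1/(n\kappa)$ of the stationary law.

\textbf{Error probability.\ } Let the true instance be $\bl$, and suppose that $\bl\in\Alt(\bth)$ in attempt $j$. The likelihood ratio of each transcript has conditional mean at most $2$. So $e^{\ell(\bth)-\ell(\bl)}$ has conditional mean at most $2^m$, and by Markov's inequality the attempt stops with probability at most $\delta e^{-j}$. These probabilities sum to less than $\delta$.

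\textbf{Stopping time.\ } Let the true instance be $\bt$, and suppose that $\bth=\bt$. Each transcript contributes to $\ell(\bt)-\ell(\bl)$ a term of absolute value at most $n\kappa$ and conditional mean at least $nT_\bt-1$. For large $n$ we have $m(nT_\bt-2)\geq(1+\eps/4)(L+j)$. The Azuma--Hoeffding inequality and a union bound over the alternatives show that the test fails with probability at most $1/n$ once $L+j\geq\poly(s,n)$. So the policy stops almost surely, for every $\delta$.

For $L\geq\poly(s,n)$, each attempt has $\bth=\bt$ and stops with conditional probability at least $1-2/n$. If the first attempt has $\bth=\bt$, it lasts at most $(1+3\eps/4)L/T_\bt$ steps. Attempt $j$ never lasts more than $3(L+j)/T_0$ steps. Therefore
\[
\E_\bt[\tau]\leq(1+3\eps/4)L/T_\bt+O\big(L/(nT_0)\big)\leq(1+\eps)L/T_\bt,
\]
where we used $T_\bt\leq\kappa$.

\textbf{Running time.\ } Up to a term that does not depend on $\bl$, the statistic $\ell(\bl)$ is a sum over the arms of hidden Markov log-likelihoods. These are computed by the forward recursion, and the maximum over the alternatives by \eqref{eq:sep}. \qed

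\section{Proof of Proposition~\ref{prop:block}}

Given $\mathbf X_0$, a transcript is a randomized function of $(\mathbf X_1,\dots,\mathbf X_n)$. Data processing gives $I^\circ(\sigma;\bt,\bl)\leq\sum_aD(\theta_a,\lambda_a)$, which is the first claim.

By \eqref{eq:family}, the log-likelihood ratio of a stationary path $x_1,\dots,x_m$ of one arm differs from
\[
(\theta-\lambda)\sum_{t=1}^mf(x_t)-m\big(A(\theta)-A(\lambda)\big)
\]
by at most $\poly(s)$. This expression is a function of the observations. Summing over the paths with given observations shows that the same estimate holds for the log-likelihood ratio of the observations. Its mean is thus at least $mD(\theta,\lambda)-\poly(s)$. Take $m=n/K$ and add over the arms. \qed

\section{Proof of Proposition~\ref{prop:bridge}}

\textbf{The relaxation.\ } Given an informed rule, regard each arm as seen at time $0$, and let $y_a(t,i,t')$ be the probability that it stands for. The event in question is determined before the observation at time $t'$ is made. Given the history, that observation has law $P_{\theta_a}^{t'-t}(\cdot|i)$. So $z_a(t,i)$ is the probability of seeing arm $a$ in state $i$ at time $t$, and \eqref{eq:LP} holds. The chain rule gives $nI^\circ(\sigma;\bt,\bl)=\sum_aG_a(\lambda_a)$. Hence $\Tl\geq\overline T_n$. The feasible point $y_a(t,i,t+1)=\mu_{\theta_a}(i)/K$ shows that $\Tl\geq\Tf/K$.

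We now analyze the bridge rule under $\bt$. For the analysis, let it continue beyond time $n^2$ until all requests are answered. Fix the priority order and an arm $a$. Let $\mathcal B$ be the set of times at which some arm of higher priority is pending. The behavior of those arms does not depend on arm $a$.

\textbf{The plans have the correct law.\ } Condition on everything concerning the arms of higher priority. Compare the rule for arm $a$ with an oracle version, which makes its pulls in the same way but answers late requests with the true past states. Both versions produce a sequence of observations and answers, and the time to which each term refers is determined by the preceding terms and the arm's random choices.

In both versions, the conditional law of a new observation is the row of the appropriate power of $P_{\theta_a}$ at the previous observation. For the rule, this holds because the answers are drawn from earlier observations using independent randomness. For the oracle version, it holds by the Markov property, because all answers given so far refer to times no later than the previous pull. In both versions, the conditional law of a late answer is \eqref{eq:bridge}, by definition in one case and by the Markov property in the other. The two sequences therefore have the same law.

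In the oracle version, the plan receives the true states, whatever $\mathcal B$ is. We conclude that, under the rule, the requests and answers of arm $a$ have the law they would have if the plan were answered truthfully, and that they are independent of the arms of higher priority. In particular they are independent of $\mathcal B$, and the request processes of different arms are independent.

\textbf{Few times are occupied.\ } If arm $b$ used all periods of $\Z$, its requests would form a stationary process of intensity
\[
\rho_b=\frac{1+\sum_{t,i,t'}y_b(t,i,t')}{2(n+1)},\qquad\text{where}\quad\sum_b\rho_b\leq\frac12+\frac Kn .
\]
Let $\rho$ be the sum of the $\rho_b$ over the arms of higher priority than $a$. Couple the requests of these arms with independent stationary processes that contain them. Feed the latter, from time $1$ on, into an initially empty queue that serves one request per step. Each time in $\mathcal B$ answers at least one request. By induction, the number of unanswered requests of these arms for times up to $t$ is at most the length of the queue. So the queue is busy at every time in $\mathcal B$.

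By stationarity and monotonicity, the probability that the queue is busy at time $t$ is non-decreasing in $t$, as in \cite{Loy}. Its expected number of busy times up to $t$ is at most $\rho t$. It follows that
\[
\P_\bt(t\in\mathcal B)\leq\rho\qquad\text{for every }t.
\]

\textbf{The information collected.\ } Let $t<t'$ be consecutive requests of arm $a$ in one period, with answer $i$ at time $t$. Suppose that $t,t'\notin\mathcal B$. Then arm $a$ is pulled at time $t$, and $i$ is its true state. The arm is not pending again before $t'$, and it is pulled at $t'$. In the chain rule for the transcript with the discarded pulls removed, this pull contributes $\KL(P_{\theta_a}^{t'-t}(\cdot|i)\|P_{\lambda_a}^{t'-t}(\cdot|i))$. All other contributions are non-negative.

Given the requests and answers of arm $a$, the event $t,t'\notin\mathcal B$ has probability at least $1-2\rho$. Each other arm precedes $a$ in exactly one of the two priority orders. On average over the orders, the probability is thus at least $1-\sum_b\rho_b\geq1/2-K/n$. At least $n-3$ periods lie in $[1,n^2]$, and each is used with probability $1/2$. Hence, for every $\bl\in\Alt(\bt)$,
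\[
I(\sigma_\bt;\bt,\bl)\geq\frac{n-3}{2n^2}\Big(\frac12-\frac Kn\Big)\sum_aG_a(\lambda_a)\geq\Big(\frac14-\frac{2K}n\Big)\Tl(\bt).\qquad\qed
\]

\end{document}
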